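\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\sH}{\mathrm{H}}
\newcommand{\sL}{\mathrm{L}}
\newcommand{\Lb}{\mathrm{L}_{\mathrm{b}}}
\newcommand{\Cc}{\mathrm{C}_{\mathrm{c}}^\infty}
\newcommand{\D}{\mathrm{D}}
\newcommand{\e}{\mathrm{e}}
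\newcommand{\1}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Kalman Conditions for Evolutionary Equations with Scalar Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when an evolutionary equation $(p(\partial_t)M_0+M_1+A)U=F+BG$ in the sense of Picard can be steered to rest. The memory enters through one scalar function $p$ that is not a polynomial, $B$ is an arbitrary bounded operator, and the controls may be finitely many time derivatives rougher than the data. If the memory has finite length $h$, then the equation is null-controllable in time $T$ if and only if $T\geq\kappa h$. Here $\kappa\in\N_0\cup\{\infty\}$ is a Kalman index that does not depend on $p$. For infinite memory, we characterise null-controllability by algebraic conditions on the operators together with scalar conditions on $p$. As an application, a heat equation with finite memory on a cube of dimension at least two can be brought to rest from a suitable open set of arbitrarily small measure, if both source and flux are controlled there.
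\end{abstract}
\maketitle

\section{Introduction}

Picard's evolutionary equations \cite{Pic} describe the linear systems of classical physics by one operator equation on the whole time axis. Heat conduction, acoustics and electrodynamics fit into this scheme. So do their variants with delays, dispersion or fractional derivatives, because memory is encoded in a holomorphic function instead of an enlarged state space; see \cite{STW}. Buchinger and Seifert \cite{BS} developed a duality for these equations and used it to begin their control theory.

In brief, a controlled evolutionary equation has the form
\[(\partial_tM(\partial_t)+A)U=F+BG\]
with a material law $M$, a skew-selfadjoint $A$ and a bounded $B$. In \cite{BS}, it is called null-controllable in time $T$ if, for each $F$, some $G$ makes $U$ vanish on $(T,\infty)$. The solution must stay at rest, while the control may remain active and work against the memory. If $F$ may act at all times, this forces $B$ to be onto (Remark~\ref{rem:onto}), so we let $F$ act before time $0$ and $G$ afterwards. The definition makes sense for every $M$ and every $B$, which suggests the following question. \emph{Which control operators can bring an equation with memory to rest, and how long does it take?}

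For partial differential equations with a fixed control region, the known answers are mostly negative. Ivanov and Pandolfi \cite{IP} showed that heat equations with memory lack controllability to rest for large classes of kernels. Further obstructions appear in \cite{GI,HP,LZ} and, recently, in \cite{Space,Frac}. Positive results have been obtained with moving control regions in \cite{CZZ}, which also gives rank conditions in finite dimensions. For classes of delay systems in $\C^n$, null-controllability is characterised by a spectral condition \cite{Col,OP}. We are not aware of a necessary and sufficient condition for general kernels and general control operators in infinite dimensions.

We give such a condition when the memory is scalar, that is, when $zM(z)=p(z)M_0+M_1$ with a complex-valued $p$ that is not a polynomial. Our first result concerns memory of finite length $h>0$. The equation is then null-controllable in time $T$ if and only if
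\[T\geq\kappa h,\]
where $\kappa\in\N_0\cup\{\infty\}$ is obtained from $M_0$, $M_1+A$ and $B$ by linear algebra (Theorem~\ref{thm:finite}). For $M_0=1$ and bounded $L=M_1+A$, it is the least $j$ for which $(B,LB,\dots,L^jB)$ is onto. Thus a delay of any strength replaces the analytic conditions of control theory by a Kalman condition with finitely many terms, and the minimal time depends on the kernel only through its length.

Our second result treats infinite memory. If some $1/(p-s)$ has memory of finite positive length, there is a similar formula for the minimal time (Theorem~\ref{thm:exceptional}). In all other cases, one of three explicit conditions on the operators is necessary and sufficient for null-controllability in some time, and two scalar properties of $p$ decide which one applies (Theorem~\ref{thm:infinite}).

Throughout, controls may be distributions of finite order in time. For data that are sufficiently regular in time, $\sL^2$-controls achieve the same in any larger time (Lemma~\ref{lem:regular}). Several of the works cited above treat space-dependent kernels, memory in the principal part, or vanishing at a single time. Those results are not contained in ours.

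The algebra we use is classical. It consists of Wong sequences \cite{Wong,BT}, the finite Kalman condition in Hilbert space \cite{Fuh,KMR,Tak}, and B\'ezout identities for compactly supported distributions \cite{Yam,VZ}. The link with null-controllability is a transfer principle (Lemma~\ref{lem:transfer}), which produces scalar solutions from operator-valued ones even though the subspaces involved need not be closed.

Section~\ref{sec:prelim} fixes the setting and the notion of null-controllability. Section~\ref{sec:reduction} introduces the Kalman index and the transfer principle. The characterisations are proved in Section~\ref{sec:main}. Section~\ref{sec:appl} applies them to heat, wave and Maxwell equations and ends with an open problem.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are complex, and $\Lb(X,Y)$ denotes the bounded linear operators from $X$ to $Y$.

\subsection{Evolutionary Equations}

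We refer to \cite{STW} for the background. Fix $\nu>0$ and a Hilbert space $X$. Let $\sH^k_\nu(X)$, $k\in\mathbb{Z}$, be the Sobolev chain of the time derivative $\partial_t$ over $\sH^0_\nu(X)=\sL^2_\nu(\R,X)$, the $\sL^2$-space for the measure $\e^{-2\nu t}\,\mathrm{d}t$. The union $\sH^{-\infty}_\nu(X)$ consists of $X$-valued distributions, and we write $\langle U,\theta\rangle\in X$ for the value of $U$ at $\theta\in\Cc(\R)$. We call $U$ a \emph{past} distribution if $\spt U\subseteq(-\infty,0]$ and a \emph{future} distribution if $\spt U\subseteq[0,\infty)$.

A \emph{symbol} is a scalar or operator-valued function $b$ that is holomorphic near $\{\Real z\geq\nu\}$ and polynomially bounded on this half-plane. Through the Fourier--Laplace transformation, it defines an operator $b(\partial_t)$ on $\sH_\nu^{-\infty}$, and we abbreviate $bU\coloneqq b(\partial_t)U$. This operator loses a fixed number of derivatives. It is causal, that is, it preserves lower bounds of supports. The \emph{memory length} of $b$ is
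\[h(b)\coloneqq\inf\{h\geq0\mid \spt(b\delta_0)\subseteq[0,h]\}\in[0,\infty].\]
The symbols of finite memory are the Laplace transforms of distributions with compact support in $[0,\infty)$. They are entire, and they increase upper bounds of supports by at most $h(b)$. We have $h(b)=0$ if and only if $b$ is a polynomial. If $b\neq0$ is scalar with $h(b)<\infty$ and $u\neq0$ is a scalar distribution with compact support, then the Titchmarsh--Lions theorem of supports \cite[Theorem~4.3.3]{Hor} gives
\begin{equation}\label{eq:titch}
\max\spt(b^nu)=\max\spt u+nh(b)\qquad(n\in\N).
\end{equation}

We also need a cut-off for distributions. The local operator $\D\coloneqq\partial_t-2\nu$ maps $\sH^k_\nu$ isomorphically onto $\sH^{k-1}_\nu$. Its inverse is the convolution with $-\1_{(-\infty,0]}\e^{2\nu\,\cdot}$ and therefore preserves past distributions. On $\sH_\nu^{-k}$, $k\in\N_0$, put
\[\chi\coloneqq\D^k\1_{(-\infty,0]}\D^{-k}.\]
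Then $\chi U$ is past, $(1-\chi)U$ is future, and $\chi U=U$ for past $U$. Moreover, $\chi$ commutes with bounded operators acting on the values. In each formula, we use one $k$ that is large enough for all terms.

For the rest of the paper, let $\ZZ,\HH,\HH_0$ be Hilbert spaces, $E,L\in\Lb(\ZZ,\HH)$, $B\in\Lb(\HH_0,\HH)$, and let $p$ be a scalar symbol. We assume well-posedness in the sense that $S(z)\coloneqq(p(z)E+L)^{-1}\in\Lb(\HH,\ZZ)$ exists and is a symbol. Then
\begin{equation}\label{eq:main}
(pE+L)U=F+BG
\end{equation}
has the unique solution $U=S(F+BG)$ in $\sH^{-\infty}_\nu(\ZZ)$.

\begin{example}\label{ex:setting}
Let $\Omega\subseteq\R^d$ be open, and let $\gamma$ be a bounded scalar symbol, for instance $\e^{-hz}$ or the Laplace transform of an integrable kernel. In the concrete cases below, $\nu$ is taken sufficiently large.
\begin{itemize}
\item \emph{Picard's setting.} Let $A$ be skew-selfadjoint in $\HH$, let $M_0,M_1\in\Lb(\HH)$, and suppose that $\Real(p(z)M_0+M_1)\geq c>0$ for $\Real z\geq\nu$. Take $\ZZ=\dom(A)$, $E=M_0$ and $L=M_1+A$. Then $\|S(z)\|_{\HH\to\HH}\leq1/c$ and $AS(z)=1-(p(z)M_0+M_1)S(z)$, so $S$ is a symbol. This covers all well-posed evolutionary equations with $zM(z)=p(z)M_0+M_1$. The Heat Equation with memory is given by $p(z)=z+\gamma(z)$ and
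\begin{equation}\label{eq:heat}
E=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad L=\begin{pmatrix}0&\diver_0\\ \grad&a^{-1}\end{pmatrix}
\end{equation}
in $\HH=\sL^2(\Omega)\times\sL^2(\Omega)^d$. Here the conductivity $a$ is bounded and measurable with $\Real a\geq c$, and $\diver_0=-\grad^*$.
\item \emph{Second-order form.} Let $L\geq0$ be selfadjoint in $\HH$, let $E$ be the embedding of $\ZZ=\dom(L)$, and suppose that the values of $p$ on $\{\Real z\geq\nu\}$ have positive distance from $(-\infty,0]$. With $L=-\Delta$, the symbols $z+\gamma(z)$, $z^2+\gamma(z)$ and $z^\alpha$, $0<\alpha<2$, yield the Heat Equation, the Wave Equation and fractional diffusion. With $L=\curl\curl_0$ and $p(z)=z^2+\gamma(z)$, we obtain Maxwell's Equations for the electric field in, for example, Drude and Lorentz media.
\end{itemize}
\end{example}

\subsection{Control Theory}

The first lemma is a form of Douglas' lemma \cite{Dou}. It holds because a bounded surjection between Hilbert spaces has a bounded right inverse.

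\begin{lemma}\label{lem:select}
Let $X,Y$ be Hilbert spaces. A closed subspace of $X\times Y$ that projects onto $X$ contains the graph of an operator in $\Lb(X,Y)$.
\end{lemma}

The second lemma is the Hautus test for bounded operators \cite{KMR,Tak}. We include a short proof.

\begin{lemma}\label{lem:hautus}
Let $X,Y$ be Hilbert spaces, $C\in\Lb(X)$ and $Q\in\Lb(Y,X)$. If $\ran(s+C)+\ran(Q)=X$ for all $s\in\C$, then $\sum_{j=0}^nC^j\ran(Q)=X$ for some $n$.
\end{lemma}

\begin{proof}
Otherwise, there are unit vectors $y_n$ with $\|Q^*C^{*j}y_n\|\leq1/n$ for $j\leq n$. Let $C^*$ and $Q^*$ act termwise on the Banach space $\ell^\infty(X)/c_0(X)$. The subspace $N\coloneqq\bigcap_j\ker(Q^*C^{*j})$ of this space is closed, non-zero and invariant under $C^*$. Hence $C^*|_N$ has an approximate eigenvalue $\mu$. The assumption for $s=-\overline\mu$ gives $\|y\|\leq c(\|(C^*-\mu)y\|+\|Q^*y\|)$ on $X$. This estimate passes to the quotient space, a contradiction.
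\end{proof}

\begin{remark}\label{rem:onto}
The definition in \cite[Section~4.2]{BS} asks that for every $F\in\sL^2_\nu(\R,\HH)$ there be $G\in\sL^2_\nu(\R,\HH_0)$ with $\spt S_\nu(F+BG)\subseteq(-\infty,T]$, where $S_\nu$ is Picard's solution operator. For any material law, this holds if and only if $B$ is onto. Sufficiency is clear. Conversely, Lemma~\ref{lem:select} provides controls with $\|G\|\leq c\|F\|$. Let $F=\1_{[0,1]}y$ with $y\in\HH$, control $F(\cdot-n)$, and translate back. We obtain a bounded sequence $(G_n)$ with $\spt S_\nu(F+BG_n)\subseteq(-\infty,T-n]$. A weak limit point $G$ satisfies $S_\nu(F+BG)=0$. Hence $F=-BG$ and $y\in\ran(B)$.
\end{remark}

We therefore use $F$ only to generate the history of the system.

\begin{definition}\label{def:nc}
Let $T>0$. We call \eqref{eq:main} \emph{null-controllable in time $T$} if there is $k\in\N_0$ such that, for every past $F\in\sL^2_\nu(\R,\HH)$, there is a future $G\in\sH^{-k}_\nu(\HH_0)$ with $\spt S(F+BG)\subseteq(-\infty,T]$. We then say that $G$ \emph{steers $F$ to rest in time $T$}.
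\end{definition}

\begin{lemma}\label{lem:regular}
Let \eqref{eq:main} be null-controllable in time $T$, with $k\geq1$ as in Definition~\ref{def:nc}.
\begin{enumerate}[label=\normalfont(\roman*)]
\item For $j\in\N_0$, every past $F\in\sH^{-j}_\nu(\HH)$ is steered to rest in time $T$ by a future $G\in\sH^{-j-k}_\nu(\HH_0)$ that depends linearly and boundedly on $F$.
\item For $\varepsilon>0$, every past $F\in\sH^k_\nu(\HH)$ is steered to rest in time $T+\varepsilon$ by a future $G\in\sL^2_\nu(\R,\HH_0)$.
\end{enumerate}
Conversely, the property in \textup{(ii)} implies null-controllability in time $T+\varepsilon$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:select} gives a bounded linear control map $\Gamma$ for $j=0$, and $\D^j\Gamma\D^{-j}$ proves (i). The converse follows in the same way by conjugation with $\D^k$.

For (ii), let $\zeta\in\Cc(-\varepsilon,\varepsilon)$ equal $1$ near $0$. Put $\psi_1(t)\coloneqq\zeta(t)t_+^{k-1}/(k-1)!$ and $\psi_2\coloneqq\delta_0-\partial_t^k\psi_1\in\Cc(0,\varepsilon)$. Convolution with $\psi_1$ or $\psi_2$ maps $\sH^{-k}_\nu$ to $\sL^2_\nu$, and $F=\psi_1*\partial_t^kF+\psi_2*F$. Take $G\coloneqq\psi_1*\Gamma\partial_t^kF+\psi_2*\Gamma F$.
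\end{proof}

\section{Reduction to Scalar Equations}\label{sec:reduction}

\subsection{The Kalman Index}

The following spaces form the augmented Wong sequence, known from differential-algebraic systems \cite{BT}. No closures are taken.

\begin{definition}
Put $\WW_0\coloneqq\{0\}$ and, for $j\in\N_0$,
\[\RR_j\coloneqq L\WW_j+\ran(B)\subseteq\HH,\qquad \WW_{j+1}\coloneqq\{x\in\ZZ\mid Ex\in\RR_j\}.\]
The \emph{Kalman index} of $(E,L,B)$ is $\kappa\coloneqq\inf\{j\in\N_0\mid\WW_{j+1}=\ZZ\}$, where $\inf\emptyset=\infty$.
\end{definition}

\begin{remark}
Both sequences increase. Each member is the range of a bounded operator on a Hilbert space, since such ranges are stable under sums, images and preimages. We have $\kappa=0$ if and only if $\ran(E)\subseteq\ran(B)$. If $\ZZ=\HH$ and $E=1$, then $\WW_{j+1}=\RR_j=\sum_{i=0}^jL^i\ran(B)$.
\end{remark}

For bounded operators with values in $\HH$, we write $P\equiv P'$ if $P-P'=BY$ for a bounded $Y$. For Laurent polynomials in $s$, this is meant coefficientwise.

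\begin{lemma}\label{lem:poly}
If $\kappa<\infty$, then $(sE+L)X(s)\equiv E$ for a polynomial $X$ with coefficients in $\Lb(\ZZ)$ and degree at most $\kappa-1$. For $\kappa=0$, this means $X=0$.
\end{lemma}

\begin{proof}
For each $x_0\in\ZZ=\WW_{\kappa+1}$, there are $x_1,\dots,x_{\kappa+1}\in\ZZ$ and $g_0,\dots,g_\kappa\in\HH_0$ with $x_{\kappa+1}=0$ and $Ex_i=Lx_{i+1}+Bg_i$. By Lemma~\ref{lem:select}, there are thus $P_i\in\Lb(\ZZ)$ with $P_0=1$, $P_{\kappa+1}=0$ and $EP_i\equiv LP_{i+1}$ for $0\leq i\leq\kappa$. For $X(s)\coloneqq\sum_{i=0}^{\kappa-1}(-s)^iP_{i+1}$, we get
\[(sE+L)X(s)\equiv\sum_{i=0}^{\kappa-1}\bigl((-s)^iEP_i-(-s)^{i+1}EP_{i+1}\bigr)=E-(-s)^\kappa EP_\kappa\equiv E.\qedhere\]
\end{proof}

For infinite memory, we will need the additional condition
\begin{equation}\label{eq:infty}
\ran(E)+\RR_1=\HH,
\end{equation}
which plays the role of a Hautus condition at $s=\infty$.

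\begin{lemma}\label{lem:sphere}
Assume \eqref{eq:infty}. The following are equivalent:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $\kappa<\infty$.
\item $\ran(sE+L)+\ran(B)=\HH$ for all $s\in\C$.
\end{enumerate}
In either case, there are a polynomial $X_0$ in $s$ and a polynomial $X_\infty$ in $1/s$, with coefficients in $\Lb(\HH,\ZZ)$, such that $(sE+L)X_0(s)\equiv1$ and $(sE+L)X_\infty(s)\equiv1$.
\end{lemma}

\begin{proof}
By \eqref{eq:infty} and Lemma~\ref{lem:select}, there are $X_1,X_2\in\Lb(\HH,\ZZ)$ with
\[LX_1+EX_2\equiv1,\qquad EX_1\equiv0.\]
Put $C\coloneqq LX_2\in\Lb(\HH)$.

(i)$\Rightarrow$(ii): With $X$ from Lemma~\ref{lem:poly}, the polynomial $X_0(s)\coloneqq X_1+X(s)X_2$ satisfies $(sE+L)X_0(s)\equiv1$. This implies (ii). Moreover, $(sE+L)(X_1+X_2/s)\equiv1+C/s$. For $n\geq\max\{1,\deg X_0\}$, we may therefore take
\[X_\infty(s)\coloneqq(X_1+X_2/s)\sum_{j=0}^{n-1}(-C/s)^j+X_0(s)(-C/s)^n.\]

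(ii)$\Rightarrow$(i): Since $\ran(X_1)\subseteq\WW_1$, we have $y-EX_2y\in\RR_1$ for all $y\in\HH$. If $y\in\RR_j$ with $j\geq1$, this gives $X_2y\in\WW_{j+1}$. Hence $C\RR_j\subseteq\RR_{j+1}$ for $j\geq1$. If $y=Ex$ with $x\in\ZZ$, it gives $x-X_2Ex\in\WW_2$, and hence
\[(sE+L)x-(s+C)Ex=L(x-X_2Ex)\in\RR_2.\]
By (ii), $\ran(s+C)+\RR_2=\HH$ for all $s\in\C$. Lemma~\ref{lem:hautus} yields $\HH=\sum_{j=0}^nC^j\RR_2\subseteq\RR_{n+2}$ for some $n$. Thus $\kappa\leq n+2$.
\end{proof}

\subsection{A Transfer Principle}

Suppose that an operator-valued function solves a family of scalar linear equations modulo a proper subspace. If the subspace is not dense, a functional annihilating it produces a scalar solution. The next lemma gives a scalar solution for dense subspaces as well.

\begin{lemma}\label{lem:transfer}
Let $X,\GG$ be Hilbert spaces, $\RR\subsetneq X$ a linear subspace, and $\Phi\in\Lb(X,\GG\otimes X)$. Let $\Lambda\subseteq\GG'\times\C$ be such that
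\[(\ell\otimes1)\Phi x-cx\in\RR\qquad(x\in X,\ (\ell,c)\in\Lambda).\]
Then there is $u\in\GG$ with $\ell(u)=c$ for all $(\ell,c)\in\Lambda$.
\end{lemma}

\begin{proof}
The hypothesis extends to the linear span of $\Lambda$. For $(\ell,c)$ in this span, the operator $(\ell\otimes1)\Phi-c$ on $X$ is not onto. Hence $|c|\leq\|(\ell\otimes1)\Phi\|\leq\|\Phi\|\|\ell\|$. So $\ell\mapsto c$ is a well-defined bounded linear functional on a subspace of $\GG'$. By the Hahn--Banach theorem and reflexivity, it is the evaluation at some $u\in\GG$.
\end{proof}

Fix $T>0$. We will use the spaces $\GG_r\coloneqq\{u\in\sH^{-r}_\nu(\C)\mid\spt u\subseteq[0,T]\}$ and the functionals $\ell(u)=\langle bu,\theta\rangle$, where $b$ is a scalar symbol and $\theta\in\Cc(\R)$. The space $\GG_r\otimes X$ consists of the elements of $\sH_\nu^{-r}(X)$ supported in $[0,T]$, and $(\ell\otimes1)V=\langle bV,\theta\rangle$.

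We call $U\in\sH^{-\infty}_\nu(\ZZ)$ a \emph{resting trajectory} if $\spt U\subseteq(-\infty,T]$ and $U$ solves \eqref{eq:main} for some past $F$ and some future $G$ in $\sH^{-\infty}_\nu$. We say that a distribution $V$ \emph{lies in $\RR$ after $t$} if $\langle V,\theta\rangle\in\RR$ for all $\theta\in\Cc(t,\infty)$.

\begin{lemma}\label{lem:chain}
Let $U$ be a resting trajectory. Then $pU$ lies in $\WW_1$ after $T$. If $h(p)<\infty$ and $n\in\N_0$, then $p^{n+1}U$ lies in $\WW_{n+1}$ after $\max\{T,nh(p)\}$.
\end{lemma}

\begin{proof}
Let $\theta$ be supported after the stated time, with $n=0$ for the first claim. Put $x_j\coloneqq\langle p^jU,\theta\rangle$, so that $x_0=0$. For $0\leq j\leq n$, we have $\langle p^jF,\theta\rangle=0$. Applying $p^j$ to \eqref{eq:main} and testing with $\theta$ gives $Ex_{j+1}=-Lx_j+B\langle p^jG,\theta\rangle$. By induction, $x_{j+1}\in\WW_{j+1}$.
\end{proof}

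\begin{lemma}\label{lem:scalar}
Let \eqref{eq:main} be null-controllable in time $T$, and let $\RR\subsetneq\ZZ$ be a linear subspace. Let $b_1,\dots,b_m$ be scalar symbols and $t_1,\dots,t_m\in\R$ such that $b_iU$ lies in $\RR$ after $t_i$ for every resting trajectory $U$ and every $i$. Then, for each $j\in\N_0$, there is $r$ with the following property. Every $\varphi\in\sH^{-j}_\nu(\C)$ coincides on $(-\infty,0)$ with some $u\in\sH^{-r}_\nu(\C)$ such that
\[\spt u\subseteq(-\infty,T]\quad\text{and}\quad\spt(b_iu)\subseteq(-\infty,t_i]\quad(1\leq i\leq m).\]
\end{lemma}

\begin{proof}
Replacing $\varphi$ by $\chi\varphi$, we may assume that $\varphi$ is past. For $x\in\ZZ$, put $F_x\coloneqq\chi(pE+L)(\varphi x)$. Let $G_x$ be the control from Lemma~\ref{lem:regular}(i) and $U_x$ the corresponding resting trajectory. By causality,
\[\Phi x\coloneqq U_x-\varphi x=S\bigl(BG_x-(1-\chi)(pE+L)(\varphi x)\bigr)\]
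is future. Hence $\Phi\in\Lb(\ZZ,\GG_r\otimes\ZZ)$ for some $r\geq j$ that does not depend on $\varphi$. For $\theta\in\Cc(t_i,\infty)$, we have
\[\langle b_i\Phi x,\theta\rangle+\langle b_i\varphi,\theta\rangle x=\langle b_iU_x,\theta\rangle\in\RR.\]
Lemma~\ref{lem:transfer} yields $v\in\GG_r$ with $b_i(v+\varphi)=0$ on $(t_i,\infty)$ for all $i$. Take $u\coloneqq v+\varphi$.
\end{proof}

\section{Null-Controllability in the Presence of Memory}\label{sec:main}

The controls constructed below are obtained from $F$ by bounded maps between fixed members of the Sobolev chain. In particular, their order does not depend on $F$, as Definition~\ref{def:nc} requires.

\subsection{Finite Memory}

\begin{theorem}\label{thm:finite}
Let $T>0$.
\begin{enumerate}[label=\normalfont(\roman*)]
\item If $\kappa=0$, then \eqref{eq:main} is null-controllable in time $T$, whatever $p$ is.
\item If $0<h(p)<\infty$, then \eqref{eq:main} is null-controllable in time $T$ if and only if $T\geq\kappa h(p)$.
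\end{enumerate}
\end{theorem}

\begin{proof}
Put $h\coloneqq h(p)$. Let $\kappa<\infty$, and write $(sE+L)X(s)=E+BY(s)$ as in Lemma~\ref{lem:poly}. For a past $F$, put $V\coloneqq SF$ and
\[\rho\coloneqq p\chi V-\chi pV=(1-\chi)pV-p(1-\chi)V.\]
The second expression shows that $\rho$ is future. If $h<\infty$, the first one shows that $\spt\rho\subseteq[0,h]$. Since $\chi F=F$, we have $(pE+L)\chi V=F+E\rho$. Therefore
\[U\coloneqq\chi V-X(p)\rho,\qquad G\coloneqq-Y(p)\rho\]
solve \eqref{eq:main}, and $G$ is future. If $\kappa=0$, then $U=\chi V$ is past, which proves (i). If $\kappa\geq1$ and $h<\infty$, then $U$ vanishes after $h+(\kappa-1)h$. This proves sufficiency in (ii).

Conversely, let \eqref{eq:main} be null-controllable in time $T$, and let $0\leq n<\kappa$, so that $\WW_{n+1}\neq\ZZ$. By Lemma~\ref{lem:chain}, we may apply Lemma~\ref{lem:scalar} with $\RR=\WW_{n+1}$, $b_1=p^{n+1}$ and $\varphi=\1_{[-1,0]}$. We obtain a compactly supported $u$ with $\max\spt u\geq0$ such that $p^{n+1}u$ vanishes after $\max\{T,nh\}$. By \eqref{eq:titch},
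\[(n+1)h\leq\max\{T,nh\}.\]
As $h>0$, this means $T\geq(n+1)h$. Since $n<\kappa$ was arbitrary, $T\geq\kappa h$.
\end{proof}

The assumption $h(p)>0$ is essential. The classical heat equation on a smooth bounded domain is null-controllable from any non-empty open subset, although $\kappa=\infty$ for all subsets that are not of full measure (see Corollary~\ref{cor:local} and its proof).

\subsection{Exceptional Values}

A symbol of infinite memory can have a reciprocal of finite memory. Some modes then come to rest without any control.

\begin{definition}
We call $s\in\C$ an \emph{exceptional value} of $p$ if $\eta\coloneqq1/(p-s)$ is a symbol of finite memory. In this case, put $L_s\coloneqq sE+L$, $\VV_0\coloneqq\{0\}$,
\[\VV_{j+1}\coloneqq\{x\in\ZZ\mid L_sx\in E\VV_j+\ran(B)\},\qquad\kappa_s\coloneqq\inf\{j\in\N_0\mid\VV_j+\WW_1=\ZZ\}.\]
\end{definition}

\begin{theorem}\label{thm:exceptional}
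Let $s$ be an exceptional value of $p$ with $h(\eta)>0$, and let $T>0$. Then \eqref{eq:main} is null-controllable in time $T$ if and only if $T\geq\kappa_sh(\eta)$.
\end{theorem}

\begin{proof}
Put $h\coloneqq h(\eta)$ and note that $pE+L=\eta^{-1}E+L_s$.

If $\kappa_s=0$, then $\kappa=0$ and Theorem~\ref{thm:finite}(i) applies. Let $1\leq n\coloneqq\kappa_s<\infty$. Lemma~\ref{lem:select} provides $Q,P_0,\dots,P_n\in\Lb(\ZZ)$ with $Q+P_0=1$, $EQ\equiv0$, $P_n=0$ and $L_sP_i\equiv EP_{i+1}$ for $0\leq i<n$. Put
\[\XX\coloneqq Q+\sum_{i=1}^{n-1}(-1)^{i-1}\eta^iP_i.\]
Modulo terms of the form $B\YY$ with a symbol $\YY$, the product $(pE+L)\XX$ equals
\[L_sQ+\sum_{i=1}^{n-1}(-1)^{i-1}\bigl(\eta^{i-1}L_sP_{i-1}+\eta^iL_sP_i\bigr)=L_s+(-1)^n\eta^{n-1}L_sP_{n-1}.\]
Since $L_sP_{n-1}\equiv0$, we obtain $(pE+L)\XX=L_s+B\YY$ for a symbol $\YY$. For a past $F$, put $W\coloneqq(p-s)SF$, so that $(E+\eta L_s)W=F$. As in the previous proof, $\rho\coloneqq\eta\chi W-\chi\eta W$ is supported in $[0,h]$, and $(pE+L)\eta\chi W=F+L_s\rho$. Hence $U\coloneqq\eta\chi W-\XX\rho$ and $G\coloneqq-\YY\rho$ solve \eqref{eq:main}. The control is future, and $U$ vanishes after $nh$.

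Conversely, let \eqref{eq:main} be null-controllable in time $T$, and let $0\leq n<\kappa_s$. Put $\RR\coloneqq\VV_n+\WW_1\neq\ZZ$ and $T'\coloneqq\max\{T,nh\}$. Let $U$ be a resting trajectory. By Lemma~\ref{lem:chain}, $(p-s)U$ lies in $\WW_1$ after $T$. For $\theta\in\Cc(T',\infty)$, put $x_j\coloneqq\langle\eta^jU,\theta\rangle$. Then $x_0=0$, and applying $\eta^{j+1}$ to \eqref{eq:main} gives $Ex_j+L_sx_{j+1}\in\ran(B)$ for $0\leq j<n$. Thus $\eta^nU$ lies in $\VV_n$ after $T'$.

We apply Lemma~\ref{lem:scalar} with $b_1=p-s$, $b_2=\eta^n$ and $\varphi=\eta\1_{[-1,0]}$, and put $v\coloneqq(p-s)u$. Then $v$ vanishes after $T$, and by causality it equals $\1_{[-1,0]}$ on $(-\infty,0)$. Moreover, $\eta^{n+1}v=\eta^nu$ vanishes after $T'$. By \eqref{eq:titch}, $(n+1)h\leq T'$, and so $T\geq(n+1)h$.
\end{proof}

\subsection{Infinite Memory}

Two scalar properties of $p$ govern the remaining cases.

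\begin{definition}
We call $p$ \emph{erasable in time $T\geq0$} if there is $r$ such that every $\varphi\in\sL^2_\nu(\R)$ coincides on $(-\infty,0)$ with some $u\in\sH^{-r}_\nu(\C)$ for which $u$ and $pu$ vanish on $(T,\infty)$. We call $p$ \emph{erasable} if this holds for some $T$.

We call $p$ a \emph{B\'ezout symbol} if there are scalar symbols $v,w$ with
\begin{equation}\label{eq:bezout}
pv+w=1\quad\text{and}\quad h(v),\ h(w),\ h(pw)<\infty.
\end{equation}
\end{definition}

\begin{remark}\label{rem:bezout}
A B\'ezout symbol is erasable in time $\max\{h(v),h(w),h(pw)\}$. Indeed, take $u\coloneqq w\chi\varphi+v\chi p\varphi$. Then $\varphi-u=w(1-\chi)\varphi+v(1-\chi)p\varphi$ is future, and $pu=(pw)\chi\varphi+(1-w)\chi p\varphi$.
\end{remark}

\begin{lemma}\label{lem:necessary}
Let \eqref{eq:main} be null-controllable in time $T$.
\begin{enumerate}[label=\normalfont(\roman*)]
\item If $\kappa\geq1$, then $p$ is erasable in time $T$.
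\item If $\RR_1\neq\HH$, then $p$ is a B\'ezout symbol.
\item If $\ran(sE+L)+\ran(B)\neq\HH$ for some $s\in\C$, then $s$ is an exceptional value of $p$.
\item If $h(p)>T$, then \eqref{eq:infty} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from Lemmas~\ref{lem:chain} and~\ref{lem:scalar} with $\RR=\WW_1$ and $b_1=p$.

For the other statements, we apply Lemma~\ref{lem:regular}(i) to $F=\delta_0y$ with $y\in\HH$. We get resting trajectories $U_y\in\GG_r\otimes\ZZ$, depending linearly and boundedly on $y$, with
\begin{equation}\label{eq:impulse}
pEU_y+LU_y=\delta_0y+BG_y.
\end{equation}

(ii): Let $\Phi y\coloneqq(EU_y,LU_y)\in(\GG_r\times\GG_r)\otimes\HH$. By \eqref{eq:impulse} and Lemma~\ref{lem:chain},
\begin{align*}
\langle pEU_y+LU_y,\theta\rangle-\theta(0)y&\in\RR_1&&(\theta\in\Cc(\R)),\\
\langle pLU_y,\theta\rangle&\in\RR_1&&(\theta\in\Cc(T,\infty)).
\end{align*}
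Lemma~\ref{lem:transfer} yields $v,w\in\GG_r$ with $pv+w=\delta_0$ and $pw=0$ on $(T,\infty)$. Their Laplace transforms satisfy \eqref{eq:bezout}.

(iii): Let $\RR\coloneqq\ran(sE+L)+\ran(B)$ and $\Phi y\coloneqq EU_y$. By \eqref{eq:impulse}, we have $\langle(p-s)\Phi y,\theta\rangle-\theta(0)y\in\RR$ for all $\theta\in\Cc(\R)$. Lemma~\ref{lem:transfer} yields $u\in\GG_r$ with $(p-s)u=\delta_0$. The Laplace transform of $u$ is $1/(p-s)$.

(iv): Choose $\theta\in\Cc(T,\infty)$ with $\langle p\delta_0,\theta\rangle=1$. Applying $p$ to \eqref{eq:impulse} and testing with $\theta$, we obtain
\[y=E\langle p^2U_y,\theta\rangle+L\langle pU_y,\theta\rangle-B\langle pG_y,\theta\rangle.\]
By Lemma~\ref{lem:chain}, the right-hand side belongs to $\ran(E)+\RR_1$.
\end{proof}

\begin{lemma}\label{lem:sufficient}
Let $p$ be erasable in time $T_0$, and let $\XX,\YY$ be symbols with $(pE+L)\XX=1+B\YY$ and $h(\XX)<\infty$. Then \eqref{eq:main} is null-controllable in every time $T>0$ with $T\geq T_0+h(\XX)$. If $\RR_1=\HH$, then such symbols exist with $h(\XX)=0$.
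\end{lemma}

\begin{proof}
By Lemma~\ref{lem:select}, the assignment $\varphi\mapsto u$ in the definition of erasability can be realised by a bounded linear map $J$. Let $F$ be past and $V\coloneqq SF\in\sH^{-j}_\nu(\ZZ)$. Then $\widetilde V\coloneqq\D^j(J\otimes1)\D^{-j}V$ coincides with $V$ on $(-\infty,0)$, and both $\widetilde V$ and $p\widetilde V$ vanish after $T_0$. Hence
\[\rho\coloneqq(pE+L)\widetilde V-F=(pE+L)(\widetilde V-V)\]
is supported in $[0,T_0]$. Take $U\coloneqq\widetilde V-\XX\rho$ and $G\coloneqq-\YY\rho$.

If $\RR_1=\HH$, then Lemma~\ref{lem:select} gives $X_1\in\Lb(\HH,\ZZ)$ with $LX_1\equiv1$ and $EX_1\equiv0$, and we may take $\XX=X_1$.
\end{proof}

\begin{theorem}\label{thm:infinite}
Let $h(p)=\infty$, and assume that $sE+L$ is onto for every exceptional value $s$ of $p$. Then \eqref{eq:main} is null-controllable in some time if and only if at least one of the following holds:
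\begin{enumerate}[label=\normalfont(\roman*)]
\item $\ran(E)\subseteq\ran(B)$.
\item $\RR_1=\HH$, and $p$ is erasable.
\item $\kappa<\infty$, $\ran(E)+\RR_1=\HH$, and $p$ is a B\'ezout symbol.
\end{enumerate}
In case \textup{(i)}, and in case \textup{(iii)} with rational $p$, it is null-controllable in every time $T>0$.
\end{theorem}

\begin{proof}
Let \eqref{eq:main} be null-controllable, and suppose that (i) fails. By Lemma~\ref{lem:necessary}(i), $p$ is erasable. If $\RR_1=\HH$, we have (ii). Otherwise, Lemma~\ref{lem:necessary} shows that $p$ is a B\'ezout symbol and that \eqref{eq:infty} holds. Together with our assumption, it also gives $\ran(sE+L)+\ran(B)=\HH$ for all $s\in\C$. Thus $\kappa<\infty$ by Lemma~\ref{lem:sphere}, and we have (iii).

Sufficiency of (i) is Theorem~\ref{thm:finite}(i), and sufficiency of (ii) is Lemma~\ref{lem:sufficient}. Assume (iii). Take $X_0,X_\infty$ from Lemma~\ref{lem:sphere}, both of degree at most $n$, where $n\geq1$. Write
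\[(sE+L)X_0(s)=1+BY_0(s),\qquad(sE+L)X_\infty(s)=1+BY_\infty(s),\]
where $Y_0$ is a polynomial and $Y_\infty$ contains only the powers $s^{-n},\dots,s$. With $v,w$ from \eqref{eq:bezout}, expand
\[1=(w+pv)^{2n}=\alpha w^n+\beta(pv)^n,\]
where $\alpha$ and $\beta$ are polynomials in $w$ and $pv=1-w$. Define
\[\XX\coloneqq\alpha w^nX_0(p)+\beta(pv)^nX_\infty(p),\qquad\YY\coloneqq\alpha w^nY_0(p)+\beta(pv)^nY_\infty(p).\]
For $0\leq j\leq n$, the functions
\[w^np^j=w^{n-j}(pw)^j\quad\text{and}\quad(pv)^np^{-j}=(1-w)^{n-j}v^j\]
are symbols of finite memory. Hence $\XX$ and $\YY$ are symbols, $h(\XX)<\infty$, and $(pE+L)\XX=1+B\YY$. Remark~\ref{rem:bezout} and Lemma~\ref{lem:sufficient} give null-controllability.

Finally, let $p=p_1/p_2$ with coprime polynomials, and choose polynomials with $q_1p_1+q_2p_2=1$. For $v\coloneqq q_1p_2$ and $w\coloneqq q_2p_2$, all of $v,w,pw$ and $\XX$ are polynomials. So Lemma~\ref{lem:sufficient} applies with $T_0=h(\XX)=0$.
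\end{proof}

\begin{remark}
In Picard's setting from Example~\ref{ex:setting}, the three theorems of this section cover every $p$ that is not a polynomial. To see this, suppose that neither Theorem~\ref{thm:finite}(ii) nor Theorem~\ref{thm:exceptional} applies. Then $h(p)=\infty$, and for each exceptional value $s$, the function $1/(p-s)$ is a non-constant polynomial. Hence $p(z)\to s$ as $z\to+\infty$, which gives $\Real(sM_0+M_1)\geq c$. Thus $sE+L$ is onto, and Theorem~\ref{thm:infinite} applies.
\end{remark}

\begin{example}\label{ex:symbols}
All the types of infinite memory considered above occur.
\begin{itemize}
\item \emph{Exponential kernels.} A rational symbol with a pole has infinite memory and is a B\'ezout symbol. If it tends to infinity as $z\to\infty$, it has no exceptional value.
\item \emph{Fractional kernels.} An erasable $p$ is meromorphic on $\C$: for $\varphi=\1_{[-1,0]}$, it is the quotient of the Laplace transforms of the compactly supported distributions $pu$ and $u\neq0$. Thus, for $p(z)=z^\alpha$ with non-integer $\alpha>0$, null-controllability is equivalent to $\ran(E)\subseteq\ran(B)$.
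\item \emph{An exceptional value.} Let $\eta(z)=(z-1+\e^{-z})/z^2$ be the Laplace transform of $\1_{[0,1]}(t)(1-t)$. For large $\nu$, the symbol $p=1/\eta$ has the form $z+\gamma(z)$ with bounded $\gamma$. The scalar equation with $E=1$ and $L=B=0$ is null-controllable in time $1$, although $\kappa=\infty$. So the assumption on exceptional values in Theorem~\ref{thm:infinite} cannot be dropped.
\item \emph{An erasable symbol that is not B\'ezout.} As in \cite{VZ}, we use incommensurate delays. Let $\alpha\coloneqq\sum_{k\geq1}3^{-k!}$ and
\[p(z)\coloneqq z+\frac{2^\alpha+\e^{-\alpha z}}{b(z)},\qquad b(z)\coloneqq2+\e^{-z}.\]
The choice $u=b\chi b^{-1}\varphi$ shows that $p$ is erasable in time $1$. For odd $j$ and $l$, the function $p$ has a pole at $z_j\coloneqq-\log2+\mathrm{i}\pi j$ and a fixed point at $\zeta_l\coloneqq-\log2+\mathrm{i}\pi l/\alpha$. If \eqref{eq:bezout} held, the entire function $zv(z)+w(z)$ would equal $0$ at each $z_j$ and $1$ at each $\zeta_l$. Its derivative is polynomially bounded on $\{\Real z=-\log2\}$, so $|j\alpha-l|\geq c|j|^{-N}$ for some $c,N>0$. This fails for $j=3^{k!}$ and $l=j\sum_{i\leq k}3^{-i!}$ with large odd $k$, since then $|j\alpha-l|\leq2j^{-k}$.
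\end{itemize}
\end{example}

\section{Applications}\label{sec:appl}

We first compute the index for two controls that act on the whole domain.

\begin{example}
Let $\Omega\subseteq\R^d$ be open, bounded and non-empty, and let $\Delta$ be the Dirichlet Laplacian.
\begin{itemize}
\item \emph{Heat Equation.} In the second-order form, take $L=-\Delta$ and the smoothing control operator $B=L^{-\sigma}$ with $\sigma>0$. By induction, $\RR_j=\dom(L^{\max\{\sigma-j,0\}})$, and so $\kappa=\lceil\sigma\rceil-1$. For memory of finite length $h>0$, the equation is null-controllable in time $T$ if and only if $T\geq(\lceil\sigma\rceil-1)h$. For infinite memory, it is null-controllable if and only if $\sigma\leq1$, because \eqref{eq:infty} fails for $\sigma>1$.
\item \emph{Wave Equation.} In Picard's setting, take $\HH=\sL^2(\Omega)^2$, $M_0=1$, $M_1=0$ and
\[A=\begin{pmatrix}0&-\sqrt{-\Delta}\\ \sqrt{-\Delta}&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.\]
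Then $\WW_1=\dom(\sqrt{-\Delta})\times\{0\}$, $\RR_1=\HH$ and $\kappa=1$. By Lemmas~\ref{lem:necessary}(i) and~\ref{lem:sufficient}, the system is null-controllable in time $T$ if and only if $p$ is erasable in time $T$. This holds for all $T>0$ if $p(z)=z+1/(z+1)$, exactly for $T\geq h$ if $p(z)=z+\e^{-hz}$, and never if $p(z)=\sqrt z$.
\end{itemize}
\end{example}

For localised sources, the criteria give a negative answer without any regularity of the kernel or of the control set.

\begin{corollary}\label{cor:local}
Let $\Omega\subseteq\R^d$ be open. Consider the second-order form of Example~\ref{ex:setting} with the Dirichlet or Neumann operator $L=-\Delta$, and suppose that $p$ is not a polynomial. Let $B=\1_\omega$ with a measurable $\omega\subseteq\Omega$. Then \eqref{eq:main} is null-controllable in some time if and only if $|\Omega\setminus\omega|=0$.
\end{corollary}

\begin{proof}
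If $K\coloneqq\Omega\setminus\omega$ is a null set, then $\kappa=0$. Let $|K|>0$. We have $\ZZ\subseteq\sH^2_{\mathrm{loc}}(\Omega)$, and the weak derivatives of a Sobolev function vanish almost everywhere on its zero set \cite[Lemma~7.7]{GT}. By induction, all elements of $\WW_j$ and $\RR_j$ vanish almost everywhere on $K$. Hence $\kappa=\infty$, and Theorem~\ref{thm:finite} settles the case $h(p)<\infty$.

If $h(p)=\infty$, null-controllability implies \eqref{eq:infty} by Lemma~\ref{lem:necessary}(iv). Choose a ball $O$ with $\overline O\subseteq\Omega$ and $|K\cap O|>0$. By \eqref{eq:infty}, the restriction map $\ZZ\to\sL^2(K\cap O)$ is onto. It is also compact by Rellich's theorem, which is impossible.
\end{proof}

The negative conclusion also holds for Maxwell's Equations, $L=\curl\curl_0$, if $\Omega\setminus\omega$ contains a ball $O$. Indeed, all $\WW_j$ and $\RR_j$ vanish on $O$ by locality. So $\kappa=\infty$, and \eqref{eq:infty} fails because not every field in $\sL^2(O)^3$ has a square-integrable curl.

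The situation changes if the flux in \eqref{eq:heat} is controlled too.

\begin{theorem}\label{thm:thin}
Let $\Omega=(0,1)^d$ with $d\geq2$, and let $\delta\in(0,1)$. There is an open $\omega\subseteq\Omega$ with $|\omega|<\delta$ and the following property. Consider the Heat Equation \eqref{eq:heat} with any conductivity $a$ as in Example~\ref{ex:setting}, with $0<h(p)<\infty$, and with $B=\1_\omega$ acting on both components. It is null-controllable in time $T$ if and only if $T\geq h(p)$.
\end{theorem}

\begin{proof}
Let $0<\varepsilon<1/4$, $\varepsilon_n\coloneqq\varepsilon(n+1)^{-2}$ and $r_n\coloneqq\varepsilon_n2^{-n}$ for $n\in\N_0$. For a dyadic cube $Q\subseteq\Omega$ of side $2^{-n}$, let $O_Q$ be the concentric open ball of radius $r_n$. Let $\omega$ be the union of the convex hulls of $O_Q\cup O_{Q'}$, taken over all $Q$ and all dyadic children $Q'$ of $Q$. With constants $C$ depending only on $d$, we have $|\omega|\leq C\sum_n\varepsilon_n^{d-1}\leq C\varepsilon$. We fix $\varepsilon$ so that $|\omega|<\delta$.

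For $v\in\mathrm{C}^1(\overline\Omega)$, let $v_Q$ be the mean of $v$ over $O_Q$. Move $O_Q$ to $O_{Q'}$ by interpolating centres and radii linearly. The intermediate balls lie in $\omega\cap Q$ and have radius at least $r_n/8$, and their points move with speed at most $C2^{-n}$. Differentiating the mean along this path gives
\[|v_{Q'}-v_Q|\leq C2^{-n}r_n^{-d/2}\|\grad v\|_{\sL^2(\omega\cap Q)}.\]
Let $v_n\coloneqq\sum_Qv_Q\1_Q$, summed over the cubes of side $2^{-n}$. Then
\[\|v_{n+1}-v_n\|_{\sL^2(\Omega)}\leq C2^{-n}\varepsilon_n^{-d/2}\|\grad v\|_{\sL^2(\omega)}.\]
These bounds are summable, $v_n\to v$ uniformly, and $\|v_0\|_{\sL^2(\Omega)}\leq C\varepsilon^{-d/2}\|v\|_{\sL^2(\omega)}$. By density, there is $C_\varepsilon$ with
\[\|v\|_{\sL^2(\Omega)}\leq C_\varepsilon\bigl(\|v\|_{\sL^2(\omega)}+\|\grad v\|_{\sL^2(\omega)}\bigr)\qquad(v\in\sH^1(\Omega)).\]

Let $f\in\sL^2(\Omega)$. By this inequality and the Riesz representation theorem, there are $g\in\sL^2(\Omega)$ and $q\in\sL^2(\Omega)^d$, both vanishing outside $\omega$, with
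\[\langle f,v\rangle_{\sL^2}=\langle g,v\rangle_{\sL^2}-\langle q,\grad v\rangle_{\sL^2}\qquad(v\in\sH^1(\Omega)).\]
This says that $q\in\dom(\diver_0)$ and $\diver_0q=f-g$. Now $(0,q)\in\ker(E)\subseteq\WW_1$, and
\[(f,0)=L(0,q)+(g,-a^{-1}q)\in\RR_1.\]
Thus $\ran(E)\subseteq\RR_1$, that is, $\kappa\leq1$. Since $|\omega|<1$, we have $E(1,0)\notin\ran(B)$. Hence $\kappa=1$, and Theorem~\ref{thm:finite} completes the proof.
\end{proof}

Our arguments use that the equation depends on $z$ through a single scalar function. This excludes, for example, the Gurtin--Pipkin equation, in which the time derivative and the memory act on different components.

\begin{openproblem}
Characterise null-controllability for material laws with $zM(z)=zM_0+M_1+\gamma(z)M_2$, where $\gamma$ is scalar and $M_0,M_1,M_2$ are arbitrary bounded operators satisfying Picard's positivity condition.
\end{openproblem}

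\end{document}
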